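\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\CC{{\mathbb C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}
\title{Reconstruction of signals sparse in Daubechies-type shearlets and wavelet packets from partial Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dyadic cone-adapted shearlet systems with $N$ elements, built from a compactly supported asymmetric scaling function in a class that contains every Daubechies function except Haar's. We prove that all $s$-sparse signals can be reconstructed exactly, in polynomially many arithmetic operations, from one fixed set of $O(s\log^{11}N)$ Fourier measurements. The frequencies used and the amplification of noise are at most quasi-polynomial in $N$. A number of exact measurements quadratic in $s$ and polylogarithmic in the dictionary size suffices for a larger dictionary, which also contains wavelet packets, framelets and curvelet-type atoms with rounded rotations. For band-limited curvelets and shearlets no such bounds are possible.
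\end{abstract}

\section{Introduction}

Edges and oscillating transients often have much shorter expansions in redundant systems, such as shearlets, curvelets and wavelet packets, than in a wavelet basis (\cite{cmw,kkl}). This paper concerns the recovery of signals with such expansions from a few values of their Fourier transforms.

Write $e(x)=e^{-2\pi i x}$ and
$$\hat f(\xi)=\int_{\RR^n}f(t)e(t\cdot\xi)\,dt.$$
A signal is \emph{$s$-sparse} in a finite dictionary if it is a complex linear combination of at most $s$ of its elements. We look for a small set $\Omega\subset\RR^n$, the same for all signals, and for an efficient algorithm that computes every $s$-sparse $f$ from $\hat f(\xi)$, $\xi\in\Omega$. The object to be computed is the function $f$, since its coefficients in a redundant dictionary need not be unique.

For wavelet bases, Zhang and Dragotti \cite{zd} applied Prony's method level by level. Chen, Cheng and Sun \cite{ccs} treated every dimension, dilation matrix and compactly supported scaling vector, with $\#\Omega$ proportional to the sum of the sparsities of the levels. They closed with the problem of exact reconstruction for wavelet packets, framelets, curvelets and shearlets. Compressed sensing also handles wavelets with nearly linear sample size \cite{kw}, but less is known for shearlets. Ma \cite{ma} studied linear reconstruction by generalized sampling. Kutyniok and Lim \cite{kl} approximated cartoon-like images using a separate sampling set for each shear. Alberti, Felisi and G\"uleken \cite{afg} recently observed that explicit estimates of sample size in terms of shearlet sparsity are lacking, and that the coherence-based theory gives at best a quadratic bound for cartoon-like images.

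The obstacle is the number of directions. A shearlet system with $J$ scales has about $2^{J/2}$ of them, and each belongs to a different multiresolution analysis. The active directions are unknown, so sampling each one separately costs about $s2^{J/2}$ measurements. For band-limited systems this cost is necessary (Proposition \ref{lower.prop}). For compactly supported systems, analyticity shows that $2s$ generic measurements determine the signal, but that argument offers only a search through all supports, and no explicit error bound.

We remove this obstacle for systems built from an \emph{admissible} scaling function. Admissibility is defined in Section \ref{mra.sec}, and its main requirement is asymmetry. The results are as follows.
\begin{itemize}
\item In a compactly supported dyadic cone-adapted shearlet system with $J$ scales, all $s$-sparse signals can be reconstructed from $O(sJ^{11})$ fixed Fourier measurements. The number of operations is polynomial in the size of the system, and errors in the data cost at most $O(J^3)$ bits of accuracy (Theorem \ref{shear.thm}).
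\item In $\RR^n$, $O(s^2J^{2n+4})$ exact measurements suffice for all tensor products of wavelet packets of depth $J$, translated on a fine grid and transformed by $O(J)$-bit matrices from a family containing shears and rounded rotations (Theorem \ref{packet.thm}).
\end{itemize}
For these compactly supported versions of the four families, this answers the question of \cite{ccs}. The results are theoretical. The sets $\Omega$ are obtained by the probabilistic method, and they contain frequencies as large as $2^{O(J^2)}$, far outside the band considered in \cite{kl,afg}. Proposition \ref{lower.prop} shows that high precision cannot be avoided with so few measurements.

Both results rest on Theorem \ref{split.thm}. In \cite{ccs}, the $r$ components of a scaling vector are separated by $r$ lattice shifts of one frequency. We separate any $k$ out of $K$ multiresolution analyses, not knowing which ones, by about $k$ shifts. The binary expansion of each shift consists of fixed blocks with variable signs. Changing a sign leaves the modulus of every Fourier transform almost unchanged. Because the scaling function is asymmetric, it also turns the phase by an angle that depends on the direction. The directions thus acquire nearly orthogonal unimodular signatures. This resembles spread spectrum sensing \cite{puy}, except that the signal is not modulated. A different decoupling of several generators, by sampling at common zeros of their Fourier transforms, is studied in \cite{bsy}.

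Positive constants $C,c$ depend only on the dimension, the scaling function, and the fixed generators and filters. An \emph{operation} is an arithmetic operation or a comparison of real numbers. Quantities independent of the signal, such as $\Omega$ and the required values of $\hat\phi$, are regarded as precomputed.

\section{Multiresolution analysis and the phase of a scaling function}
\label{mra.sec}

Let $\phi\in L^2(\RR)$ be real and compactly supported, with $\hat\phi(0)=1$ and
$$\hat\phi(2x)=m_0(x)\hat\phi(x),\qquad m_0(x)=\Big(\frac{1+e(x)}2\Big)^p q(x),$$
where $p\ge1$ and $q$ is a Laurent polynomial in $e(x)$ with real coefficients. We call $\phi$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $q$ has no real zero;
\item[(A2)] $m_0(x)$ and $m_0(x+1/2)$ have no common complex zero;
\item[(A3)] $q(x)/q(-x)$ is not of the form $e(kx)$, $k\in\ZZ$; that is, $\phi$ has no center of symmetry.
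\end{itemize}
From now on $\phi$ is admissible, and $\Phi(t)=\phi(t_1)\cdots\phi(t_n)$.

The standard examples have real masks with
$$|m_0(x)|^2=\cos^{2p}(\pi x)\,P(\sin^2\pi x),\qquad P(y)=\sum_{j=0}^{l}\binom{p-1+j}{j}y^j,\qquad 1\le l\le p-1.$$
They include the Daubechies functions of order $p\ge 2$ \cite{daub} and the scaling functions behind the shearlets of \cite{kkl}. Here (A1) is clear, and (A2) follows from the linear independence of shifts proved in \cite{ds}. The derivative of $(1-y)^pP(y)$ is a nonzero multiple of $y^l(1-y)^{p-1}$. Hence $P$ has only simple zeros, and so does $q(x)q(-x)=P(\sin^2\pi x)$. This gives (A3).

By (A2) and B\'ezout's identity, there is a trigonometric polynomial $m_1$ with
\begin{equation}\label{det.eq}
m_0(x)m_1(x+1/2)-m_0(x+1/2)m_1(x)=e(x).
\end{equation}
Define $\theta_0=\phi$ and $\hat\theta_1(2x)=m_1(x)\hat\phi(x)$. By \eqref{det.eq}, each $\phi(2\cdot-\mu)$, $\mu\in\ZZ$, is a linear combination of
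\begin{equation}\label{decomp.eq}
\theta_0(\cdot-\mu'),\quad \theta_1(\cdot-\mu'),\qquad \mu'\in\ZZ,\ |\mu'-\mu/2|\le C.
\end{equation}

The entire function $M(x)=\prod_{l\ge1}q(2^{-l}x)$ satisfies
\begin{equation}\label{M.eq}
\hat\phi(x)=\Big(\frac{1-e(x)}{2\pi ix}\Big)^pM(x),\qquad
\frac{M(x+2^gz)}{M(x)}=\frac{M(2^{-g}x+z)}{M(2^{-g}x)}
\end{equation}
for integers $z$ and $g\ge0$. For real $x$ we have $M(-x)=\overline{M(x)}$, and (A1) gives
\begin{equation}\label{bounds.eq}
|M'(x)/M(x)|\le C,\qquad |M(x)|\ge(2+|x|)^{-C},\qquad
|\hat\phi(x)|\ge \dist(x,\ZZ)^p(2+|x|)^{-C}.
\end{equation}
On the real line write $q(x)=|q(x)|e(n_0x)e^{i\alpha(x)}$, where $n_0\in\ZZ$ and $\alpha$ is real, smooth, odd and $1$-periodic. Then
\begin{equation}\label{phase.eq}
M(x)=|M(x)|e(n_0x)e^{i\Theta(x)},\qquad \Theta(x)=\sum_{l\ge1}\alpha(2^{-l}x).
\end{equation}
The function $\Theta$ is odd, and $\Theta(2y)=\Theta(y)$ for $y\in\ZZ$.

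For a smooth $1$-periodic $w$ with Fourier coefficients $\hat w(k)=\int_0^1w(x)e(kx)dx$, put
$$w^\sharp(k)=\sum_{l\ge0}\hat w(2^lk),\qquad k\ \text{odd}.$$
These sums are the classical obstructions to solving $w=\beta(2\cdot)-\beta$, familiar from the theory of lacunary sums, cf.\ \cite{kac}.

\begin{lemma}\label{sharp.lem}
There is an odd $k>0$ with $\alpha^\sharp(k)\ne0$.
\end{lemma}

\begin{proof}
Otherwise $\alpha^\sharp$ vanishes identically, since $\alpha$ is odd. The continuous function $\beta$ with $\hat\beta(k)=\sum_{l\ge1}\hat\alpha(2^lk)$ then satisfies $\alpha=\beta(2\cdot)-\beta$, and so $\Theta=\beta-\beta(0)$. By \eqref{phase.eq}, the meromorphic function $F(x)=M(x)/M(-x)$ is $1$-periodic.

Suppose that $F(x_0)=0$. Then $M$ vanishes on $x_0+\ZZ$. By $M(2x)=q(x)M(x)$ and (A2), it vanishes on $x_0/2+\ZZ$ or on $(x_0+1)/2+\ZZ$. Iteration produces zeros of $M$ with real part in $[0,1]$ and imaginary part tending to zero. Hence $M$ has a real zero, contrary to \eqref{bounds.eq}. So $F$ has no zeros, and it has no poles because $F(-x)=1/F(x)$.

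Thus $q(x)/q(-x)=F(2x)/F(x)$ is a rational function of $e(x)$ without zeros or poles in $\CC\setminus\{0\}$. It equals $1$ at $x=0$, so it is some $e(kx)$. This contradicts (A3).
\end{proof}

It is essential that the constants in the next lemma do not depend on the integers $a_j$.

\begin{lemma}\label{phase.lem}
Let $a_1<\dots<a_t=a$ be positive odd integers, where $1\le t\le2n$, and let
$$W(x)=\sum_{j=1}^t\epsilon_j\Theta(a_jx),\qquad \epsilon_j\in\{\pm1,\pm2\}.$$
For every integer $G\ge\log_2a+C$,
$$2^{-G}\sum_{y=0}^{2^G-1}|\cos W(y)|\le1-c.$$
\end{lemma}

\begin{proof}
Set $w=\sum_j\epsilon_j\alpha(a_j\cdot)$. Then $W=\sum_{l\ge1}w(2^{-l}\cdot)$ and
$$w^\sharp(k)=\sum_{j:\ a_j\mid k}\epsilon_j\alpha^\sharp(k/a_j).$$
Let $k_0$ be the least positive odd integer with $\alpha^\sharp(k_0)\ne0$. Fix $T\ge1$ such that $|\alpha^\sharp(k)|\le|\alpha^\sharp(k_0)|/(8n)$ for $k>T$. Let $j$ be the largest index for which $j=1$ or $a_j>Ta_{j-1}$, and take $k=k_0a_j$. In the sum for $w^\sharp(k)$, the terms with larger index vanish by the minimality of $k_0$. Those with smaller index contribute at most $|\alpha^\sharp(k_0)|/2$. Since $a_j\ge T^{-2n}a$,
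\begin{equation}\label{big.eq}
k|w^\sharp(k)|\ge ca.
\end{equation}

Let $\Delta(x)=W(x+1)-W(x)$. Then $|\Delta'|\le Ca$, $|\Delta''|\le Ca^2$, and
$$\Delta'(x)=\sum_{l\ge1}2^{-l}\big(w'(2^{-l}(x+1))-w'(2^{-l}x)\big).$$
Multiply by $e(kx/2)$ and average over $[0,2^d]$, where $d\ge1$ is an integer. For $l\le d$, the $l$th term gives $-2\pi ik\hat w(2^{l-1}k)$. For $l>d$, both that quantity and the $l$th term are $O(2^{-l}a)$. The average is therefore $-2\pi ikw^\sharp(k)+O(2^{-d}a)$. By \eqref{big.eq},
\begin{equation}\label{mean.eq}
2^{-d}\int_0^{2^d}|\Delta'(x)|dx\ge ca\qquad\text{for } d\ge C.
\end{equation}

Choose $\tau=2^{-g}$ with $c_1/2<a\tau\le c_1$, where $c_1$ is a small constant, and take $d=G-g-1$. The differences $D_y=\Delta((y+1)\tau)-\Delta(y\tau)$ satisfy
$$\int_{y\tau}^{(y+1)\tau}|\Delta'(x)|dx-Ca^2\tau^2\le|D_y|\le Ca\tau\le\pi/2.$$
By \eqref{mean.eq}, the mean of $|D_y|$ over the integers $0\le y<2^{G-1}$ is at least $ca\tau-Ca^2\tau^2$. For small $c_1$ this is bounded below by a positive constant. Since $W(2^gx)-W(x)$ is $1$-periodic,
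$$D_y=W(y+1+2^g)-W(y+1)-W(y+2^g)+W(y).$$
As $|D_y|\le\pi/2$, the number $|D_y|$ is at most the sum of the distances of these four values from $\pi\ZZ$. All four arguments lie in $[0,2^G)$. Hence the mean of $\dist(W(y),\pi\ZZ)$ over $0\le y<2^G$ is at least $c$. Now use $|\cos x|\le1-c\dist(x,\pi\ZZ)^2$ and the Cauchy--Schwarz inequality.
\end{proof}

We also need two facts from compressed sensing. For a matrix $A$, let $\delta_k(A)$ be the least $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ whenever $x$ has at most $k$ nonzero entries.
\begin{itemize}
\item[(F1)] Let $\chi_1,\dots,\chi_K$ be orthonormal for a probability measure and bounded by $2$. For $m=\lceil Ck\log^4(2K)\rceil$ independent random points $z_t$, the matrix $m^{-1/2}(\chi_\kappa(z_t))_{t,\kappa}$ has $\delta_{13k}\le1/20$ with probability at least $3/4$ (\cite{rv}, \cite[Theorems 12.31 and 12.32]{fr}).
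\item[(F2)] If $\delta_{13k}(A)\le1/10$ and $x$ has at most $k$ nonzero entries, then at most $12k$ steps of orthogonal matching pursuit, applied to $Ax+z$, return $x'$ with $\|x-x'\|_2\le C\|z\|_2$ (\cite{tz}, \cite[Theorem 6.25]{fr}).
\end{itemize}

\section{Separation of multiresolution analyses}

For a nonsingular matrix $V$ with columns $v_1,\dots,v_n$, the Fourier transform of $|\det V|^{-1}\Phi(V^{-1}\cdot)$ is
$$E_V(\xi)=\prod_{\nu=1}^n\hat\phi(v_\nu\cdot\xi).$$
Two matrices are \emph{equivalent} if one is obtained from the other by permuting the columns and multiplying each column by an integer power of $2$.

Fix an integer $L\ge2$ and pairwise inequivalent nonsingular matrices $V_1,\dots,V_K$ with entries in $2^{-L}\ZZ\cap[-2^L,2^L]$. Thus $K\le2^{CL}$. Write $E_\kappa=E_{V_\kappa}$. A point $\xi\in\RR^n$ is \emph{regular} if $|\xi|\le2^L$ and $\dist(v\cdot\xi,\ZZ)\ge2^{-L}$ for every column $v$ of every $V_\kappa$.

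\begin{theorem}\label{split.thm}
Let $\phi$ be admissible and $V_1,\dots,V_K$ be as above. For every $k\ge1$ there is a set $\Lambda_k\subset2^L\ZZ^n$ of at most $CkL^4$ points, of norm at most $2^{CL^2}$, with the following property. Let $\xi$ be regular and let $x\in\CC^K$ have at most $k$ nonzero entries. From the numbers
$$\sum_{\kappa=1}^Kx_\kappa E_\kappa(\xi+\lambda),\qquad\lambda\in\Lambda_k,$$
each given with error at most $\eta$, orthogonal matching pursuit computes $x'$ with $\|x-x'\|_2\le2^{CL^2}\eta$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of a line.} We choose $h\in2^L\{1,\dots,Q\}^n$ such that, for all columns $v,v'$ of the given matrices and all $j\in\ZZ$,
$$v\cdot h\ne0,\qquad\text{and}\qquad v\cdot h=\pm2^jv'\cdot h\ \text{ only if }\ v=\pm2^jv',$$
with matching signs. The numbers $v\cdot h$ are integers of modulus at most $n4^LQ$, so only $|j|\le\log_2(n4^LQ)$ matters. We must avoid at most $2^{CL}\log(2Q)$ hyperplanes, each containing at most a fraction $1/Q$ of the candidates. This is possible with $\log Q=O(L)$.

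Let $v_{\kappa\nu}$ be the columns of $V_\kappa$, and put
$$a_{\kappa\nu}=v_{\kappa\nu}\cdot h,\qquad \Theta_\kappa(y)=\sum_{\nu=1}^n\Theta(a_{\kappa\nu}y),\quad y\in\ZZ.$$
In $\Theta_\kappa(y)$ we may replace each $a_{\kappa\nu}$ by its signed odd part. For fixed $\kappa$ these odd parts have distinct moduli, since no two columns of $V_\kappa$ are parallel. For different $\kappa$ they form different sets, since the matrices are inequivalent. As $\Theta$ is odd, each $\Theta_\kappa-\Theta_{\kappa'}$ with $\kappa\ne\kappa'$ agrees on $\ZZ$ with a function $W$ of Lemma \ref{phase.lem}, with $a\le2^{CL}$.

\emph{Step 2: nearly orthogonal signatures.} Take $G=O(L)$ large enough for all these functions. Draw integers $y_1,\dots,y_B$ independently and uniformly from $[0,2^G)$. By Lemma \ref{phase.lem}, the expectation of
\begin{equation}\label{gram.eq}
\sum_{\kappa\ne\kappa'}\prod_{b=1}^B\big|\cos\big(\Theta_\kappa(y_b)-\Theta_{\kappa'}(y_b)\big)\big|
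\end{equation}
is at most $K^2(1-c)^B$. We can therefore fix $B=O(L)$ and $y_1,\dots,y_B$ so that \eqref{gram.eq} is at most $\epsilon:=1/(200K)$.

On $\{-1,1\}^B$ with the uniform measure, define
$$\chi_\kappa(\sigma)=\exp\Big(i\sum_{b=1}^B\sigma_b\Theta_\kappa(y_b)\Big).$$
Their Gram matrix $\Sigma$ is real with unit diagonal, and \eqref{gram.eq} is the sum of the moduli of its other entries. The functions $\tilde\chi=\Sigma^{-1/2}\chi$ are orthonormal. The binomial series gives $|\tilde\chi_\kappa-\chi_\kappa|\le(1-\epsilon)^{-1/2}-1\le\epsilon$. By (F1), there are $\sigma^1,\dots,\sigma^m$, with $m\le CkL^4$, for which $m^{-1/2}(\tilde\chi_\kappa(\sigma^t))_{t,\kappa}$ has $\delta_{13k}\le1/20$. A perturbation of operator norm at most $2\epsilon\sqrt K\le1/100$ keeps this constant below $1/10$. Hence
\begin{equation}\label{rip.eq}
\max_{t,\kappa}|A_{t\kappa}-\chi_\kappa(\sigma^t)|\le\epsilon\quad\text{implies}\quad\delta_{13k}(m^{-1/2}A)\le1/10.
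\end{equation}

\emph{Step 3: realizing the signatures.} Put $y_{B+1}=\sigma_{B+1}=1$. For an integer $g\ge1$ to be chosen, define
$$\ell(\sigma)=\sum_{b=1}^{B+1}\sigma_by_b2^{bg},\qquad\Lambda_k=\{\ell(\sigma^t)h:\ 1\le t\le m\}.$$
Fix a regular $\xi$ and a column $v$. Write $\zeta=v\cdot\xi$, $a=v\cdot h$ and
$$z_b=\zeta+a\sum_{b'<b}\sigma_{b'}y_{b'}2^{b'g},\qquad 1\le b\le B+2.$$
Then $|2^{-bg}z_b|\le\tau:=2^{C_1L-g}$, where $C_1$ does not depend on $g$. For $\tau\le1$, \eqref{M.eq} and the first bound in \eqref{bounds.eq} give
$$M(z_{b+1})=M(z_b)M(\sigma_bay_b)(1+O(\tau)),\qquad 1\le b\le B+1.$$
By \eqref{phase.eq}, $M(\sigma_bay_b)=|M(ay_b)|e^{i\sigma_b\Theta(ay_b)}$. Moreover $z_{B+2}=v\cdot(\xi+\ell(\sigma)h)$ satisfies $e(z_{B+2})=e(\zeta)$ and $z_{B+2}=a2^{(B+1)g}(1+O(\tau))$. Insert these relations in the formula for $\hat\phi$ in \eqref{M.eq}, and multiply over the columns of $V_\kappa$. If $g$ is a sufficiently large constant multiple of $L$, we obtain
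\begin{equation}\label{real.eq}
\Big|\frac{E_\kappa(\xi+\ell(\sigma)h)}{d_\kappa}-\chi_\kappa(\sigma)\Big|\le CB\tau\le\epsilon,
\end{equation}
where
$$d_\kappa=\prod_{\nu=1}^n\Big[\Big(\frac{1-e(v_{\kappa\nu}\cdot\xi)}{2\pi i\,a_{\kappa\nu}2^{(B+1)g}}\Big)^p M(v_{\kappa\nu}\cdot\xi)M(a_{\kappa\nu})\prod_{b=1}^B|M(a_{\kappa\nu}y_b)|\Big].$$
The number $d_\kappa$ does not depend on $\sigma$. Regularity and \eqref{bounds.eq} give $|d_\kappa|\ge2^{-CL^2}$. Also $|\ell(\sigma)h|\le2^{CL^2}$. By \eqref{rip.eq}, \eqref{real.eq} and (F2), the vector $(d_\kappa x_\kappa)_\kappa$ is recovered with error at most $C\eta$. Division by $d_\kappa$ completes the proof.
\end{proof}

Theorem \ref{split.thm} reduces a union of multiresolution analyses to a single one. Let $\mathcal X_\kappa$ be the linear span of the $2^{-L}\ZZ^n$-translates of $\Phi(V_\kappa^{-1}\cdot)$. Its elements have Fourier transforms $PE_\kappa$, where $P$ is $2^L\ZZ^n$-periodic. Suppose that a dictionary is divided into \emph{classes} $\mathcal D_\kappa\subset\mathcal X_\kappa$.

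A \emph{$u$-decoder} for $\mathcal D_\kappa$ on a finite set $\Gamma$ is a map $\CC^\Gamma\to\mathcal X_\kappa$ that sends $\hat f|_\Gamma$ to $f$ whenever $f$ is $u$-sparse in $\mathcal D_\kappa$. It has \emph{gain} $\rho\ge1$ if, for such $f$, data errors bounded by $\eta$ cause an error of at most $\rho\eta$ in the norm $\|\cdot\|=\|\cdot\|_{L^1}+\|\cdot\|_{L^2}$.

Separating $s$ classes at each of $s$ points would cost $s^2$ measurements. We avoid this by decoding the sparsest classes first, as in the multistage decoding of generalized concatenated codes \cite{bz}.

\begin{corollary}\label{reduce.cor}
Suppose that for every $u\in\{1,2,4,\dots\}$ with $u<2s$ there is a finite set $\Gamma_u$ of regular points on which every class has a $u$-decoder. Then Algorithm 1 reconstructs every $s$-sparse signal from its Fourier measurements on
\begin{equation}\label{omega.eq}
\Omega=\bigcup_u\big(\Gamma_u+\Lambda_{\lceil2s/u\rceil}\big),\qquad
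\#\Omega\le CsL^4\sum_u\frac{\#\Gamma_u}u.
\end{equation}
If the decoders have gain $\rho$ and the measurement errors are at most $\eta$, its output $f^*$ satisfies
$$\|f-f^*\|\le(2^{CL^2}\rho)^{\log_2(4s)}\eta.$$
\end{corollary}

\noindent{\bf Algorithm 1:}
\begin{itemize}
\item[1.] Set $f_\kappa^*=0$ for all $\kappa$.
\item[2.] For $u=1,2,4,\dots$, as long as $u<2s$:
\begin{itemize}
\item[2a)] For each $\xi\in\Gamma_u$, apply Theorem \ref{split.thm} to the measured values of $\hat f-\sum_\kappa\hat f^*_\kappa$ on $\xi+\Lambda_{\lceil2s/u\rceil}$. Call the result $x'(\xi)$.
\item[2b)] For each $\kappa$, apply the $u$-decoder to $\hat f^*_\kappa(\xi)+x'_\kappa(\xi)E_\kappa(\xi)$, $\xi\in\Gamma_u$, and replace $f^*_\kappa$ by its output.
\end{itemize}
\item[3.] Return $f^*=\sum_\kappa f^*_\kappa$.
\end{itemize}

\begin{proof}[Proof of Corollary \ref{reduce.cor}]
Write $f=\sum_\kappa f_\kappa$, where $f_\kappa$ is $s_\kappa$-sparse in $\mathcal D_\kappa$ and $\sum_\kappa s_\kappa\le s$. At the start of round $u$, let $\eta_u$ bound $\|f_\kappa-f^*_\kappa\|$ for all classes with $s_\kappa\le u/2$. We may take $\eta_1=0$.

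There are fewer than $2s/u$ other classes. For these write $\hat f_\kappa-\hat f^*_\kappa=P_\kappa E_\kappa$ and set $x_\kappa=P_\kappa(\xi)$. Set $x_\kappa=0$ when $s_\kappa\le u/2$. By periodicity, the data in step 2a) are those of Theorem \ref{split.thm} for this $x$, with errors at most $\eta+K\eta_u$. So, for every $\kappa$, the data in step 2b) differ from $\hat f_\kappa(\xi)$ by at most $2^{CL^2}(\eta+\eta_u)$.

If $\eta=\eta_u=0$, we may therefore take $\eta_{2u}=0$. If the decoders have gain $\rho$, we may take $\eta_{2u}=2^{CL^2}\rho(\eta+\eta_u)$. There are at most $\log_2(4s)$ rounds, and $u\ge s$ in the last one. Both assertions follow.
\end{proof}

\section{Reconstruction of sparse shearlet signals}

We use the dyadic form of parabolic scaling, as in \cite{kl}:
$$A_j=\diag(2^j,2^{\lfloor j/2\rfloor}),\qquad S_k=\begin{pmatrix}1&k\\0&1\end{pmatrix}.$$
Fix an integer $r\ge0$ and generators $\psi^0,\psi^1,\psi^2$ that are finite linear combinations of $\Phi(2^r\cdot-\mu)$, $\mu\in\ZZ^2$. They need not be separable, and the compactly supported generators of \cite{kkl} have this form. With $\tilde t=(t_2,t_1)$, the cone-adapted system $\mathcal S_J$ consists of
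$$\psi^0(t-\mu),\qquad\psi^1(S_kA_jt-\mu),\qquad\psi^2(S_kA_j\tilde t-\mu),$$
where $j,k\in\ZZ$, $0\le j\le J$, $|k|\le2^{\lceil j/2\rceil}$, $\mu\in2^{-r}\ZZ^2$ and $|\mu|\le4^J$. The number $N$ of its indices satisfies $cJ\le\log N\le CJ$. No frame or independence property is assumed. Our main result is the following.

\begin{theorem}\label{shear.thm}
Let $\phi$ be admissible, $J\ge2$ and $1\le s\le N$. There are a set $\Omega\subset\RR^2$ with
$$\#\Omega\le CsJ^{11},\qquad\max_{\xi\in\Omega}|\xi|\le2^{CJ^2},$$
and a deterministic algorithm using at most $N^C$ operations, with the following property. For every $f$ that is $s$-sparse in $\mathcal S_J$, given $\hat f$ on $\Omega$ with errors at most $\eta$, the algorithm returns $f^*$ with
$$\|f-f^*\|_{L^2}\le2^{CJ^2\log(2s)}\eta.$$
In particular, exact measurements give $f^*=f$.
\end{theorem}

\begin{proof}
We group the shearlets by slope, as in \cite{kl}, and adapt the fine-to-coarse elimination of \cite{zd,ccs} to each group. The point is that one set $\Gamma_u$ serves all slopes.

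\emph{The classes.} Put $I=J+2r$. We have $S_kA_j=A_jS_\varsigma$ for the slope $\varsigma=k2^{-\lceil j/2\rceil}\in[-1,1]$. By the refinement equation, each shearlet of slope $\varsigma$ in the first cone is a combination of at most $C$ functions
\begin{equation}\label{atom.eq}
\Phi(A_jS_\varsigma t-\mu),\qquad j_0\le j\le I,\quad\mu\in\ZZ^2,\quad|\mu|\le2^{CJ},
\end{equation}
where $j_0$ is the least $j\ge0$ with $2^{\lceil j/2\rceil}\varsigma\in\ZZ$. For $\varsigma\ne0$ these shearlets form one class. Its matrix is $(A_IS_\varsigma)^{-1}$, with columns $2^{-I}(1,0)^T$ and $2^{-\lfloor I/2\rfloor}(-\varsigma,1)^T$. Exchanging the coordinates gives the classes of the second cone. The translates of $\psi^0$ and all shearlets of slope zero form the \emph{axis class}, with matrix $\diag(2^{-I},2^{-I})$. These matrices are pairwise inequivalent, because their unordered pairs of column directions differ.

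\emph{The sampling points.} Let $u<2s$. Draw a set $\Gamma_u^0$ of $O(uJ^4)$ independent uniform points from $[0,2^I]^2$, and put
$$\Gamma_u=\Gamma_u^0+\{0,1,2,4,\dots,2^I\}^2.$$
Thus $\#\Gamma_u\le CuJ^6$. The functions $e(b\cdot\xi)$ with $b\in2^{-I}\ZZ^2$ and $|b|\le2^{CJ}$ are orthonormal for the uniform measure on that square. By (F1) and (F2), the following holds with probability at least $3/4$.
\begin{itemize}
\item[(i)] The coefficients of any combination of at most $Cu$ of these functions can be computed with error $O(\eta)$ from its values on $\Gamma^0_u$, given with errors at most $\eta$.
\end{itemize}
For nonzero $v\in2^{-I}\ZZ^2$ and uniform $\gamma$, the number $v\cdot\gamma$ is uniform modulo $1$. A union bound gives the following with probability at least $3/4$.
\begin{itemize}
\item[(ii)] $\dist(v\cdot\xi,\ZZ)\ge2^{-CJ}$ for all $\xi\in\Gamma_u$ and all nonzero $v\in2^{-I}\ZZ^2\cap[-1,1]^2$.
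\end{itemize}
Fix $\Gamma_u^0$ with both properties. The points of $\Gamma_u$ are then regular for a suitable $L=O(J)$ independent of $u$. By \eqref{bounds.eq}, $|\hat\phi(v\cdot\xi)|\ge2^{-CJ}$ for $v$ and $\xi$ as in (ii).

\emph{A class of nonzero slope.} By symmetry we consider the first cone. Let $\mathcal P_j=\{0,1\}\times\{0\}$ for even $j$ and $\mathcal P_j=\{0,1\}^2$ for odd $j$. Define
$$\Psi_{j,\varepsilon}(t)=(\theta_{\varepsilon_1}\otimes\theta_{\varepsilon_2})(A_jS_\varsigma t),\qquad\varepsilon\in\mathcal P_j.$$
Apply \eqref{decomp.eq} repeatedly to a function \eqref{atom.eq}, down to level $j_0$. In each coordinate, one application replaces an interval of indices of length $\ell$ by one of length at most $\ell/2+C$. So only boundedly many terms occur at each level. Consequently a $u$-sparse $f$ in this class satisfies
\begin{equation}\label{exp.eq}
\hat f=T_{j_0,0}\hat\Psi_{j_0,0}+\sum_{j=j_0}^{I-1}\ \sum_{\varepsilon\in\mathcal P_j\setminus\{0\}}T_{j,\varepsilon}\hat\Psi_{j,\varepsilon},
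\end{equation}
where each $T_{j,\varepsilon}$ is a trigonometric polynomial of the kind in (i). For $j\ge j_0$, the number $k=2^{\lceil j/2\rceil}\varsigma$ is an integer. The frequencies of $T_{j,\varepsilon}$ thus lie in $(S_kA_j)^{-1}\ZZ^2=A_j^{-1}\ZZ^2$, a lattice that does not depend on $\varsigma$.

Suppose that the terms of level greater than $j$ have been subtracted from \eqref{exp.eq}. By refinement, the remainder equals $\sum_{\varepsilon\in\mathcal P_j}T_{j,\varepsilon}\hat\Psi_{j,\varepsilon}$. Here $T_{j,0}$ collects the coarser terms, and all $T_{j,\varepsilon}$ are $A_j\ZZ^2$-periodic. For $\gamma\in\Gamma_u^0$, evaluate the remainder at the points $\gamma+A_j\omega\in\Gamma_u$, $\omega\in\mathcal P_j$. This gives a square linear system for the numbers $T_{j,\varepsilon}(\gamma)$, with entries
$$(\det A_j)^{-1}\hat\theta_{\varepsilon_1}(\zeta_1+\omega_1)\,\hat\theta_{\varepsilon_2}(\zeta_2+\omega_2-k\omega_1),\qquad\zeta=(S_kA_j)^{-T}\gamma.$$
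Divide row $\omega$ by $\#\mathcal P_j\cdot\hat\Psi_{j+1,0}(\gamma+A_j\omega)$, which has modulus at least $2^{-CJ}$ by (ii). Put $\mathbf M(x)=(m_a((x+b)/2))_{b,a\in\{0,1\}}$. For even $j$ the resulting matrix is $\mathbf M(\zeta_1)$. For odd $j$ it is $\mathbf M(\zeta_1)\otimes\mathbf M(\zeta_2)$ up to a permutation of the rows. By \eqref{det.eq}, these matrices have uniformly bounded inverses.

We thus obtain the values $T_{j,\varepsilon}(\gamma)$, and (i) gives the polynomials $T_{j,\varepsilon}$ with $\varepsilon\ne0$. Do this for $j=I-1,\dots,j_0$. Finally divide the remainder by $\hat\Psi_{j_0,0}$ and recover $T_{j_0,0}$ by (i). If the data errors are at most $\eta$ and the coefficients already found have errors at most $\eta'$, the next coefficients have errors at most $2^{CJ}(\eta+\eta')$. There are $O(J)$ stages, so this is a $u$-decoder with gain $2^{CJ^2}$.

\emph{The axis class.} Each of its elements is a combination of boundedly many functions $\phi(2^{j_1}t_1-\mu_1)\phi(2^{j_2}t_2-\mu_2)$ with $0\le j_1,j_2\le I$. Put $G_{-1}=\hat\phi$ and $G_j=\hat\theta_1(2^{-j}\cdot)$ for $0\le j<I$. Applying \eqref{decomp.eq} in each variable, we write the Fourier transform of a $u$-sparse $f$ as
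$$\hat f(\xi)=\sum_{j_1,j_2=-1}^{I-1}T_{j_1j_2}(\xi)G_{j_1}(\xi_1)G_{j_2}(\xi_2).$$
Each $T_{j_1j_2}$ is of the kind in (i), and has period $2^{\max(j_\nu,0)}$ in $\xi_\nu$.

Let $x$ be a coordinate of $\gamma\in\Gamma_u^0$. For $j\ge0$, inverting $\mathbf M(2^{-j}x)$ as above gives a combination of the evaluations at $x$ and $x+2^j$ with the following properties. Its coefficients have modulus at most $2^{CJ}$. For every $2^j$-periodic $T$, it sends $TG_j$ to $T(x)$ and annihilates $TG_{j'}$ for $j'<j$. For $j=-1$ we use evaluation at $x$ divided by $\hat\phi(x)$.

The tensor product of the functionals for $j_1$ and $j_2$ uses only points of $\Gamma_u$. It sends $\hat f$ to $T_{j_1j_2}(\gamma)$ plus contributions of pairs $(j_1',j_2')\ne(j_1,j_2)$ with $j_1'\ge j_1$ and $j_2'\ge j_2$. So (i) recovers all the polynomials by downward induction on $j_1+j_2$. There are again $O(J)$ stages, and the gain is $2^{CJ^2}$.

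Corollary \ref{reduce.cor} now applies, with $L=O(J)$, $\#\Gamma_u\le CuJ^6$ and $O(J)$ values of $u$. It gives the stated bounds. The algorithm consists of $2^{O(J)}$ linear algebra steps on matrices of size $2^{O(J)}$, so it uses at most $N^C$ operations.
\end{proof}

The treatment of the axis class allows arbitrary pairs of levels. Hence Theorem \ref{shear.thm} remains true if one adds the framelets $\psi(2^jt-\mu)$, with $j$ and $\mu$ in the same ranges, for any fixed finite set of generators $\psi$ of the above form.

\section{Reconstruction of sparse wavelet packet and curvelet-type signals}

Fix a finite set $\mathcal G$ of trigonometric polynomials that contains $m_0$. A \emph{packet of depth $J$} is a function $w$ with
$$\hat w(x)=\hat\phi(2^{-J}x)\prod_{l=1}^Jg_l(2^{-l}x),\qquad g_l\in\mathcal G.$$
For suitable $\mathcal G$, the packets include $\phi$, its wavelet, finitely many framelet generators, and the first $2^J$ wavelet packets of \cite{cmw}. Let $\mathcal U_J$ be the dictionary of all functions
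$$(w_1\otimes\dots\otimes w_n)(V^{-1}(t-b)),\qquad b\in2^{-J}\ZZ^n,\quad|b|\le2^J,$$
where the $w_\nu$ are packets of depth $J$ and $V=DUD'$. Here $U$ is an integer matrix with odd determinant and entries of modulus at most $2^J$. The matrices $D,D'$ are diagonal, with diagonal entries in $\{2^j: j\in\ZZ,\ |j|\le J\}$.

The matrices $(S_kA_j)^{-1}$ have this form. Every rotation is within $2^{1-J}$, entry by entry, of some $2^{1-J}U$ with $U$ congruent to the identity modulo $2$, and $D'$ can supply parabolic scaling. Thus $\mathcal U_J$ contains compactly supported curvelet-type atoms with rounded rotations, as well as translation-invariant wavelet packets and framelets. A sparse signal may mix all these types.

\begin{theorem}\label{packet.thm}
Let $\phi$ be admissible, $J\ge2$ and $1\le s\le\#\mathcal U_J$. There is a set $\Omega\subset\RR^n$ of at most $Cs^2J^{2n+4}$ points, of norm at most $2^{CJ^2}$, such that every $s$-sparse signal in $\mathcal U_J$ can be reconstructed from its exact Fourier measurements on $\Omega$ in $2^{CJ}$ operations.
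\end{theorem}

Within one class, we determine a subspace for one binary digit after another. This idea comes from the learning of weighted automata \cite{beimel} and from tensor-train cross approximation \cite{ot}. The determinant argument is related to folded Wronskians \cite{gk} and to the use of hyperbolic crosses in \cite{sauer}.

\begin{proof}
Divide $\mathcal U_J$ into classes according to the equivalence of the matrices $V$. In a given class choose one matrix $DUD'$, and put
$$V_0=2^{-5J}DU,\qquad\mathcal L=2^{-5J}D\ZZ^n.$$
Then $2^{-J}\ZZ^n\subset\mathcal L\subset2^{-6J}\ZZ^n$. Let $v_1,\dots,v_n$ be the columns of $V_0$. Comparing the sizes of nonzero entries shows that every matrix in the class has columns $2^{j_\nu}v_\nu$, in some order, with $J\le j_\nu\le9J$. So a $u$-sparse signal in the class has Fourier transform $PE_{V_0}$, where $P$ is a combination of at most $u$ products
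\begin{equation}\label{prod.eq}
e(b\cdot\xi)\prod_{\nu=1}^n\prod_{l=0}^{j_\nu-1}g_{\nu l}(2^lv_\nu\cdot\xi),\qquad g_{\nu l}\in\mathcal G.
\end{equation}
We take $V_0$ as the matrix of the class. Since $E_{V_0}$ does not vanish at regular points, it suffices to recover $P$ from its values.

\emph{A bound on rank.} For $0\le d\le9J$, let $X_d$ be spanned by $e(V_0\beta\cdot\xi)$, $\beta\in\{0,\dots,2^d-1\}^n$. Let $\mathcal T_d$ be the space of trigonometric polynomials with frequencies in $2^d\mathcal L$. As $\det U$ is odd, these vectors $V_0\beta$ represent $\mathcal L/2^d\mathcal L$. Multiplication therefore identifies $X_d\otimes\mathcal T_d$ with $\mathcal T_0$.

In \eqref{prod.eq} write $b=V_0\beta+b'$ with such a $\beta$ and $b'\in2^d\mathcal L$. The product of $e(V_0\beta\cdot\xi)$ and the factors with $l<d$ has frequencies $V_0\beta'$, where $\beta'\in\ZZ^n$ and $|\beta'|\le C2^d$. It is thus a sum of boundedly many terms $A(\xi)e(2^dV_0\mu\cdot\xi)$ with $A\in X_d$, $\mu\in\ZZ^n$ and $|\mu|\le C$. The remaining factors belong to $\mathcal T_d$. Hence, for an integer $R\le Cu$ common to all classes,
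\begin{equation}\label{rank.eq}
P\in Z_d\otimes Z_d',\qquad Z_d\subset X_d,\quad Z_d'\subset\mathcal T_d,\quad\dim Z_d,\ \dim Z'_d\le R.
\end{equation}
These spaces depend on the chosen atoms but not on their coefficients, so only finitely many occur. We take $Z_0=X_0$. The space $Z'_{9J}$ is spanned by at most $R$ exponentials with frequencies of norm at most $2^{CJ}$.

For $1\le d\le 9J$ and a subspace $Y\subset X_{d-1}$, define
$$Y^+=\sum_{\varepsilon\in\{0,1\}^n}e(2^{d-1}V_0\varepsilon\cdot\xi)\,Y\subset X_d.$$
Then $Y\otimes\mathcal T_{d-1}=Y^+\otimes\mathcal T_d$.

\emph{The sampling points.} The elements of $\mathcal T_d$ are invariant under the shifts $\omega_t=2^{5J-d}D^{-1}t$, $t\in\ZZ^n$. Put
$$H_d=\Big\{\omega_t:\ t\in\ZZ_{\ge0}^n,\ \prod_{\nu=1}^n(t_\nu+1)\le2^nR\Big\},\qquad\#H_d\le CR\log^{n-1}(2R).$$
We claim that if $Z\subset X_d$ has dimension $m\le2^nR$, then evaluation on $\xi+H_d$ is injective on $Z$ for almost every $\xi$.

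Let $\mathbf A$ be the row vector formed by a basis of $Z$. The maps $t\mapsto e(V_0\beta\cdot\omega_t)$ are distinct characters of $(\ZZ/2^d\ZZ)^n$. Hence the rows $\mathbf A(\xi+\omega_t)$, $t\in\ZZ_{\ge0}^n$, have rank $m$ for every $\xi$, and so also over the field of meromorphic functions of $\xi$. List them in graded lexicographic order, and discard each row that depends on the earlier ones over this field. Translating a dependence shows that if $t$ is discarded, so is every $t'\ge t$ in the componentwise order. Each of the $m$ retained indices therefore satisfies $\prod_\nu(t_\nu+1)\le m$. Their determinant is a nonzero trigonometric polynomial, which proves the claim.

Draw $\gamma_0,\dots,\gamma_R$ independently and uniformly from $[0,1]^n$, and put
$$\Gamma_u^0=\{\gamma_1,\dots,\gamma_R\}\cup\{l\gamma_0:\ 1\le l\le2R\}.$$
Almost surely the following hold for all classes, all choices of atoms and all $d$.
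\begin{itemize}
\item[(a)] Evaluation on $\gamma+H_d$ is injective on $Z_{d-1}^+$ for each $\gamma\in\Gamma_u^0$.
\item[(b)] Evaluation at $\gamma_1,\dots,\gamma_R$ is injective on $Z_d'$.
\item[(c)] The numbers $e(b\cdot\gamma_0)$, $b\in\mathbb Q^n$, are distinct.
\end{itemize}
Let $\Gamma_u$ be the union of the sets $\Gamma^0_u+H_d$ over all $d$ and all classes. The set $H_d$ depends on the class only through $D$, which takes at most $(2J+1)^n$ values. Since $u<2s\le2^{CJ}$, we get $\#\Gamma_u\le Cu^2J^{2n}$.

Every column $v$ of a matrix $V_0$ has an entry of modulus at least $2^{-6J}$. So for each of the random points $\xi$ of $\Gamma_u$, the event $\dist(v\cdot\xi,\ZZ)<2^{-L}$ has probability at most $2^{CJ-L}$. By a union bound, for a suitable $L=O(J)$ we can fix the points so that (a)--(c) hold and all points of $\Gamma_u$ are regular.

\emph{The decoder.} Start with $Y_0=X_0$. Suppose that we know a subspace $Y_{d-1}\subset Z_{d-1}$ with $P\in Y_{d-1}\otimes\mathcal T_{d-1}$. Choose a basis $A_1,\dots,A_m$ of $Y_{d-1}^+$. Then
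\begin{equation}\label{AB.eq}
P=\sum_{j=1}^mA_jB_j
\end{equation}
with unique $B_j\in\mathcal T_d$, and $B_j\in Z'_d$ by \eqref{rank.eq}. Each $B_j$ is constant on $\gamma+H_d$. By (a), a linear system determines all $B_j(\gamma)$, $\gamma\in\Gamma_u^0$, from the values of $P$. Let $Y_d$ be the span of
$$\sum_{j=1}^mB_j(\gamma_l)A_j,\qquad1\le l\le R.$$
These functions arise by applying the evaluations at $\gamma_l$ to the second tensor factor of $P$, so they belong to $Z_d$. By (b), those evaluations span the dual of $Z_d'$, so $P\in Y_d\otimes\mathcal T_d$. The induction can therefore continue.

At $d=9J$, each $B_j$ has at most $R$ terms. By (c), Prony's method recovers it from $B_j(l\gamma_0)$, $1\le l\le2R$. The roots of the Prony polynomial are found by testing the $2^{O(J)}$ possible frequencies. Now \eqref{AB.eq} gives $P$. On data for which some step fails, the decoder returns zero. All the spaces it handles have dimension $2^{O(J)}$, so it uses $2^{O(J)}$ operations.

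Corollary \ref{reduce.cor} completes the proof, since $CsL^4\sum_uuJ^{2n}\le Cs^2J^{2n+4}$.
\end{proof}

\section{Lower bounds}

The above theorems use the small tails of the Fourier transforms of compactly supported atoms. The next result shows that this is unavoidable.

\begin{proposition}\label{lower.prop}
(a) Let $g_1,\dots,g_K$ be nonzero integrable functions such that, at each frequency, at most $d$ of the $\hat g_\kappa$ are nonzero. Suppose that a dictionary contains $2s$ distinct translates of each $g_\kappa$. If Fourier measurements on $\Omega$ determine all $s$-sparse signals, then $\#\Omega\ge2sK/d$.

(b) Suppose that $\psi^1\ne0$ and $|\hat\psi^1(\xi)|\le C|\xi_1/\xi_2|^\tau$ for a fixed $\tau>0$. For every finite nonempty $\Omega\subset\RR^2$ there is a nonzero $f\in\mathcal S_J$ with
$$\max_{\Omega}|\hat f|\le C\big(2^{-J/2}\#\Omega\big)^\tau\sup_{\RR^2}|\hat f|.$$
\end{proposition}

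\begin{proof}
(a) Distinct translates of $g_\kappa$ are linearly independent. If $\hat g_\kappa$ were nonzero at fewer than $2s$ points of $\Omega$, a nonzero combination of $2s$ translates would have vanishing measurements. It is the difference of two $s$-sparse signals, which is a contradiction. Now sum over $\kappa$.

(b) We may assume that $\delta:=2^{J/2}/(4\#\Omega)\ge1$. For $f=\psi^1(S_kA_J\cdot)$ and $\zeta=A_J^{-1}\xi$,
$$|\hat f(\xi)|/\sup|\hat f|\le C|\hat\psi^1(\zeta_1,\zeta_2-k\zeta_1)|\le C|k-\zeta_2/\zeta_1|^{-\tau},$$
and $\hat f(\xi)=0$ if $\zeta_1=0$. Each ratio $\zeta_2/\zeta_1$ is within $\delta$ of at most $3\delta$ integers. Hence some integer $k$ with $|k|\le2^{\lceil J/2\rceil}$ has distance at least $\delta$ from all the ratios coming from $\Omega$.
\end{proof}

Part (a) applies to the classical band-limited curvelets and shearlets, with bounded $d$ and with $K$ of order $2^{J/2}$. Part (b) applies to the generators of \cite{kkl}. It shows that with at most $2^{J/4}$ measurements, a precision of order $J$ bits relative to $\sup|\hat f|$ is needed just to distinguish one shearlet from zero. Theorem \ref{shear.thm} loses $O(J^2\log(2s))$ bits.

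\section{Conclusion}

For compactly supported systems built from an admissible scaling function, the number of Fourier measurements needed for exact polynomial-time reconstruction depends only polylogarithmically on the resolution, and hence on the number of directions. Our bound is nearly linear in the sparsity for dyadic shearlets and framelets. It is quadratic for wavelet packets and for curvelet-type atoms with rounded rotations. The method does not cover symmetric scaling functions or exact irrational rotations, and it gives no closed formula for the sampling set. It remains open whether frequencies and noise amplification of size $2^{O(J)}$ suffice in Theorem \ref{shear.thm}, and whether the bound in Theorem \ref{packet.thm} can be made nearly linear.

\end{document}
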